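# ON THE HARDNESS OF APPROXIMATING OPTIMAL MICROAGGREGATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microaggregation protects a file of $n$ numerical records by partitioning it into groups of at least $k$ records and publishing the group means. Minimizing the resulting sum of squared errors is known to be NP-hard for every $k\ge3$. We show that approximating the minimum is NP-hard as well. For every $\varepsilon>0$ and every fixed $k$ that is large enough in terms of $\varepsilon$, the factor $3/2-\varepsilon$ is NP-hard to achieve on records with $O(\log n)$ attributes. When $k$ is part of the input, the factor $1.463$ is NP-hard to achieve with only three attributes. Finally, for every fixed $k\ge3$ and $O(\log n)$ attributes, some absolute constant factor greater than one is NP-hard to achieve.

**Keywords:** Statistical disclosure control, Microaggregation, Clustering with lower bounds, Hardness of approximation.

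## 1 Introduction

An agency that publishes individual records must prevent the identification of respondents while keeping the data useful. For numerical records, a standard way to do this is microaggregation. The records are divided into groups of size at least $k$, and each record is replaced by the mean of its group. The parameter $k$ sets the level of protection, and the choice of groups determines how much information is lost.

Let $X$ be a list of $n\ge k$ records in $\mathbf R^d$ with rational coordinates. A *$k$-partition* of $X$ is a partition into any number of groups, each having at least $k$ records. For a group $C$ with centroid $\bar x_C$, put $SSE(C)=\sum_{x\in C}\|x-\bar x_C\|^2$. The task is to find a $k$-partition $P$ attaining

$$OPT=\min_P SSE(P),\qquad SSE(P)=\sum_{C\in P}SSE(C). \tag{1}$$

Oganian and Domingo-Ferrer [19] proved that problem (1) is NP-hard for $k=3$ and $d\ge2$. Thaeter and Reischuk [22] extended this to every $k\ge4$. For $d=1$ there is a polynomial-time algorithm [14], and in arbitrary dimension the optimum can be approximated within a factor $O(k^3)$ [8]. The two hardness theorems concern exact solutions, so they leave room for an efficient method that always comes within one percent of the optimum. The question of how well (1) can be approximated is raised in [23].

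### 1.1 Our contribution

We strengthen NP-hardness to NP-hardness of approximation in three settings.

| Minimum group size | Dimension | Factor that is NP-hard to achieve |
|---|---|---|
| any fixed $k\ge k_0(\varepsilon)$ | $O(\log n)$ | $3/2-\varepsilon$ |
| $k$ part of the input | any fixed $d\ge3$ | $1.463$ |
| any fixed $k\ge3$ | $O(\log n)$ | $1+\varepsilon_0$, for an absolute $\varepsilon_0>0$ |

We know of no published constant-factor hardness result for (1). Such results exist for neighbouring problems, including Euclidean $k$-means [5], equal-size clustering with $\ell_0$ or $\ell_1$ costs [6], and squared Euclidean min-sum clustering, for which [16] gives the factor $1.056$. All of these prescribe the number of groups. The hardness result of [10] has lower bounds on group sizes, but its objective is the largest radius.

Several ideas are borrowed. All three reductions start from a version of Feige's covering construction [11]. The view of locations as having a surplus or a shortage of records comes from algorithms for lower-bounded facility location [21, 2]. The constant $1.463$, and the trade-off that produces it, are those of Guha and Khuller [12] for metric facility location (see [13] for recent work on that problem). Our part is to realize this trade-off in $\mathbf R^3$, with no opening costs and no prescribed centres. The third reduction combines incidence vectors, as in [5], with an all-or-nothing gadget of the kind used for graph factor problems [17].

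The factor $3/2$ needs a different mechanism, since metric facility location can be approximated within $1.488$ [18]. The mechanism is a concave cost. In our construction, a location that has exactly $k$ records and gives away a fraction $y$ of them incurs a further loss of about $ky(1-y)$ or more on the records left behind.

### 1.2 Plan of this paper

The tools are collected in Section 2. The theorem is stated and proved in Section 3, and Section 4 lists what remains open.

## 2 Background

**Definition 1**
Microaggregation is *$\rho$-hard* on a class of instances if, given an instance in the class and a rational $B\ge1$, it is NP-hard to distinguish $OPT\le B$ from $OPT>\rho B$. In that case no polynomial-time algorithm has approximation factor $\rho$ on the class unless P=NP.

**Proposition 1 (Edwards/Cavalli-Sforza [9])**
For every group $C$,

$$SSE(C)=\min_{v\in\mathbf R^d}\sum_{x\in C}\|x-v\|^2=\frac1{|C|}\sum_{\{x,x'\}\subseteq C}\|x-x'\|^2,$$

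where the last sum is over unordered pairs of records.

A *Label Cover* instance is a bipartite graph with sides $V,W$, together with alphabets $\Sigma_V,\Sigma_W$ and a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ for every edge $vw$. A labelling of the vertices satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$.

**Proposition 2 (Arora et al. [4], Raz [20]; regular form in Feige [11])**
For every $\sigma>0$ it is NP-hard to distinguish Label Cover instances in which all edges can be satisfied from those in which every labelling satisfies at most a fraction $\sigma$ of the edges. This holds with all degrees in $V$ equal to $d_V$ and all degrees in $W$ equal to $d_W$, where $d_V,d_W$ and the alphabets depend only on $\sigma$.

Our source problem is the following.

GAP EXACT COVER $(\eta,r,D)$

*Instance:* A set $U$ with $|U|=mr$ and a family $\mathcal S$ of $r$-element subsets of $U$, such that each element lies in at most $D$ members. Repeated sets count as different members.

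*Question:* Which of the following holds, given that one of them does?

- YES: some $m$ members of $\mathcal S$ partition $U$.
- NO: every subfamily $\mathcal F\subseteq\mathcal S$ leaves at least $(e^{-|\mathcal F|/m}-\eta)|U|$ elements uncovered.

The next result is essentially due to Feige. We include a proof because we need it for subfamilies of all sizes at once.

**Proposition 3 (after Feige [11])**
For every $\eta\in(0,1/10]$ and every positive integer $r_0$, there are a multiple $r$ of $r_0$ and an integer $D\ge2$ for which Gap Exact Cover $(\eta,r,D)$ is NP-hard.

**Proof:**
Choose $q\ge2$ such that $(1-1/q)^{q\gamma}\ge e^{-\gamma}-\eta/3$ for all $\gamma\ge0$. This is possible because $e^{-\gamma}-e^{-c\gamma}\le c-1$ for $c\ge1$. Choose $M$ with $(1-1/q)^M\le\eta/3$, and apply Proposition 2 with $\sigma=\eta/(3q^2M^2)$.

The elements of $U$ are the tuples $(w,v_1,\dots,v_q,z)$, where $w\in W$, each $v_i$ is a neighbour of $w$, and $z:\Sigma_W\to\{1,\dots,q\}$. For $1\le i\le q$, $v\in V$ and $a\in\Sigma_V$, let $S(i,v,a)$ consist of the tuples with $v_i=v$ and $z(\pi_{vw}(a))=i$. Each set has $r=d_Vd_W^{q-1}q^{|\Sigma_W|-1}$ elements, and $|U|=mr$ with $m=q|V|$. Each element lies in at most $D=q|\Sigma_V|$ sets.

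Suppose that a labelling $\ell$ satisfies all edges. Then the $m$ sets $S(i,v,\ell(v))$ partition $U$, since a tuple lies in exactly the one with $i=z(\ell(w))$ and $v=v_i$.

Suppose instead that no labelling satisfies more than a fraction $\sigma$ of the edges. Given $\mathcal F$, put $L_i(v)=\{a:S(i,v,a)\in\mathcal F\}$. For a uniformly random tuple let

$$T=\sum_i|L_i(v_i)|,\qquad \Lambda_i=\pi_{v_iw}(L_i(v_i)).$$

By regularity, $\mathbf E T=q|\mathcal F|/m$. If the $\Lambda_i$ are pairwise disjoint, the probability over $z$ that the tuple is uncovered is at least $(1-1/q)^T$.

Fix $i\ne j$, and let $p$ be the probability that $T\le M$ and $\Lambda_i\cap\Lambda_j\ne\emptyset$. Label each $v$ with a random member of $L_i(v)$. Label each $w$ by choosing a random neighbour $v'$ and projecting a random member of $L_j(v')$. Use an arbitrary label whenever the list is empty. The expected fraction of satisfied edges is at least $p/M^2$, so $p\le M^2\sigma$.

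The uncovered fraction of $U$ is therefore at least

$$\mathbf E(1-1/q)^T-(1-1/q)^M-q^2M^2\sigma\ \ge\ e^{-|\mathcal F|/m}-\eta,$$

by Jensen's inequality. Finally, replacing every element by $r_0$ copies multiplies $r$ by $r_0$ and preserves both cases. QED

We also use an elementary deterministic case of the Johnson–Lindenstrauss lemma.

**Proposition 4 (after Johnson/Lindenstrauss [15])**
Fix $s\ge1$ and $\zeta>0$. Records in $\mathbf R^N$ with at most $s$ nonzero coordinates each can be mapped in polynomial time to dimension $O(\log N)$, so that the $SSE$ of every group is multiplied by a factor in $[1-\zeta,1+\zeta]$.

**Proof:**
Put $\theta=\zeta/(2s)$, and take a perfect square $d=O(\log N)$ with $2Ne^{-\theta^2d/2}<1$. By Hoeffding's inequality, a vector of $\{-1,1\}^d$ has inner product of absolute value above $\theta d$ with at most a fraction $2e^{-\theta^2d/2}$ of that cube. A greedy search through its $2^d=N^{O(1)}$ points therefore finds $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le\theta d$ for $i\ne j$.

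Let the linear map $\Phi$ send the $i$-th unit vector to $v_i/\sqrt d$. If $w$ is a difference of two records, then

$$\big|\|\Phi w\|^2-\|w\|^2\big|\le\theta\|w\|_1^2\le\zeta\|w\|^2.$$

Proposition 1 completes the proof. QED

## 3 Main result

Let $\alpha=1.46305\ldots$ be the solution of $\alpha=1+2e^{-\alpha}$.

**Theorem**

*(a) For every $\varepsilon\in(0,1/2)$ there is $k_0$ such that, for every fixed $k\ge k_0$, microaggregation is $(3/2-\varepsilon)$-hard in dimension $O(\log n)$.*

*(b) For every $\varepsilon\in(0,\alpha-1)$ and every fixed $d\ge3$, microaggregation with $k$ part of the input is $(\alpha-\varepsilon)$-hard in dimension $d$.*

*(c) There is $\varepsilon_0>0$ such that, for every fixed $k\ge3$, microaggregation is $(1+\varepsilon_0)$-hard in dimension $O(\log n)$.*

*All three statements remain true if the records must be pairwise distinct.*

**Proof:**
We first allow several records to occupy the same point, which we call a *site*. Repetitions are removed in Section 3.4. In each reduction the number of records is polynomial, so they can be listed one by one.

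### 3.1 The factor 3/2

Let $H\ge10$ be an integer and put $\eta=1/H$. Take an instance from Proposition 3 with $r\ge8H^4$. Fix any $k\ge k_0:=rH$ and put $h=\lfloor k/r\rfloor$, so that

$$(1-\eta)k\le rh\le k. \tag{2}$$

**Construction.** Use orthonormal vectors $\mathbf e_u$ for $u\in U$ and $\mathbf e_S$ for $S\in\mathcal S$. Place

- $k$ records at the *set site* $2\mathbf e_S$, for each $S\in\mathcal S$;
- $k-h$ records at $\mathbf e_u$, for each $u\in U$;
- $k$ records at each site of the chain $\mathbf e_u+j\eta\,\mathbf e_S$, $1\le j\le2H$, whenever $u\in S$.

The *region* of $u$ consists of $\mathbf e_u$ and its chains. It is $h$ records short of having $k$ per site. Distinct sites are at distance at least $\eta$, and the following bounds are immediate.

| Pair of sites | Squared distance at least |
|---|---|
| the set site of $S$ and a site in the region of $u\in S$ | 1 |
| the set site of $S$ and a site in the region of $u\notin S$ | 5 |
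| two sites in different regions | 2 |
| two different set sites | 8 |

We claim that (i) $OPT\le(1+2\eta)mk$ in the YES case, and (ii) $OPT\ge(1-\eta)(3/2-6\eta)mk$ in the NO case.

**i)** Start with one group per site. For each $S$ in the exact cover, dissolve the group at $2\mathbf e_S$ and distribute its records among the $r$ groups at $\mathbf e_u+2\mathbf e_S$, $u\in S$, giving at least $h$ to each. On each of these chains, let every site pass $h$ of its own records to the group at the next site towards $\mathbf e_u$. All remaining groups now have at least $k$ records.

By Proposition 1 we may bound the cost of a group by measuring distances from its site. Each dissolved group then costs $k$, and each of the $mr$ chains used costs $2H\cdot h\eta^2=2\eta h$. The total is at most $(1+2\eta)mk$.

**ii)** Let $P$ be a $k$-partition. We may assume $SSE(P)\le2mk$, since otherwise the bound holds.

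*Step 1: almost every region imports $h$ records.* Call a group $C$ *pure* if one site $v$, its *home*, supplies at least $(1-\eta)|C|$ of its records. Keeping only the pairs with exactly one record at $v$ in Proposition 1 gives

$$SSE(C)\ge(1-\eta)\sum_{x\in C}\|x-v\|^2. \tag{3}$$

If $C$ is not pure, each of its records is at distance at least $\eta$ from more than $\eta|C|$ others, and so $SSE(C)\ge\eta^3|C|/2$.

Call a record *unsettled* unless it lies in a pure group whose home is its own site. By the last two bounds, $SSE(P)$ is at least $\eta^3/2$ times the number of unsettled records. There are therefore at most $4H^3mk$ of them. A site that is not the home of any pure group holds at least $k/2$ records, all unsettled. Hence there are at most $8H^3m\le\eta|U|$ such sites.

Call $u$ *good* if every site of its region is the home of a pure group. At least $(1-\eta)|U|$ elements are good. If the region of a good $u$ has $N_u$ sites, the pure groups with homes in it contain at least $kN_u$ records, while the region holds only $kN_u-h$. So at least $h$ records of these groups come from outside the region. Choose exactly $h$ of them and call them *marked for $u$*. No record is marked twice. By (2), the number $A$ of marked records satisfies

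$$A\ge(1-\eta)mrh\ge(1-2\eta)mk. \tag{4}$$

Define $y_S\in[0,1]$ so that $ky_S$ is the number of records at $2\mathbf e_S$ that are marked for elements of $S$.

*Step 2: a lower bound in terms of the $y_S$.* Say that a group has *type I* if it is pure and its home is in a region, and *type II* otherwise. All marked records are in groups of type I. In a type I group with home $v$, give each record $x$ the charge $\|x-v\|^2$.

Let $C$ have type II, and let $c_S$ be the number of its records at $2\mathbf e_S$. Then

$$SSE(C)\ge\frac1{|C|}\sum_S c_S(|C|-c_S). \tag{5}$$

Indeed, the sum counts once each pair of records joining a set site to a region, and such a pair has squared distance at least 1. It counts twice each pair joining two different set sites, and such a pair has squared distance 8. It counts no other pairs.

Give each record of $C$ at $2\mathbf e_S$ the charge $1-c_S/|C|$, and give the records of $C$ that lie in regions the charge zero. By (3) and (5), $SSE(P)$ is at least $1-\eta$ times the total charge. All charges are nonnegative, and we have the following bounds for disjoint classes of records.

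1. A marked record located in a region has charge at least 2.
2. A record at $2\mathbf e_S$ marked for some $u\in S$ has charge at least 1.
3. A record at $2\mathbf e_S$ marked for some $u\notin S$ has charge at least $5\ge2+y_S$.
4. An unmarked record at $2\mathbf e_S$ in a type I group has charge at least $1\ge y_S$.
5. A record at $2\mathbf e_S$ in a type II group has charge at least $y_S$, because $c_S\le(1-y_S)k$ and $|C|\ge k$.

Classes 1–3 consist of the $A$ marked records, of which $k\sum_Sy_S$ are in class 2. Classes 3–5 contain exactly $(1-y_S)k$ records at $2\mathbf e_S$. The total charge is thus at least $2A-k\sum_Sy_S+k\sum_Sy_S(1-y_S)$, which gives

$$SSE(P)\ge(1-\eta)\Big(2A-k\sum_Sy_S^2\Big). \tag{6}$$

*Step 3: the sum of squares.* At most $h\le k/r$ records are marked for each element. The NO condition therefore gives, for every subfamily $\mathcal F$,

$$\sum_{S\in\mathcal F}y_S\le\frac1r\Big|\bigcup_{S\in\mathcal F}S\Big|\le m\big(1-e^{-|\mathcal F|/m}+\eta\big).$$

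For $0<t\le1$, apply this to $\mathcal F=\{S:y_S>t\}$ and write $\gamma=|\mathcal F|/m$. Since $e^{-\gamma}+t\gamma\ge t-t\ln t$, we obtain

$$\sum_S\max(y_S-t,0)\le m(1-e^{-\gamma}-t\gamma+\eta)\le m(1-t+t\ln t+\eta).$$

For $y\in[0,1]$ we have $y^2=2\int_0^1\max(y-t,0)\,dt$. Consequently

$$\sum_Sy_S^2\le2m\int_0^1(1-t+t\ln t+\eta)\,dt=m\Big(\frac12+2\eta\Big). \tag{7}$$

Substituting (4) and (7) into (6) proves (ii).

The ratio of the bounds in (ii) and (i) tends to $3/2$ as $H$ grows. The dimension is at most $n$, and every record has at most two nonzero coordinates. Proposition 4 with a small $\zeta$ now gives (a).

### 3.2 Three dimensions

Fix a rational $\eta\in(0,1/10]$ and take an instance from Proposition 3. Write $U=\{1,\dots,N\}$, where $N=mr$, and $\mathcal S=\{S_1,\dots,S_M\}$. Fix a rational $\lambda\in[\alpha-1,\alpha-1+\eta]$ and put

$$G=\Big\lceil\frac{2N+2M+1}{\eta}\Big\rceil,\quad f=\lceil\lambda rG^2\rceil,\quad Z=6NG^2,\quad T=\Big\lceil\frac{2Z}{\eta}\Big\rceil,\quad k=2fT^2.$$

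These integers are polynomially bounded, and $r\le Z\le\eta k/4$.

**Construction.** This time both sets and elements have regions. Below, $x,y,z$ range over integers.

- The region of $S_i$ consists of the sites $(x,2Gi,0)$ for $0\le x\le2GN$, and one further site $(-1/T,2Gi,0)$. We call $(0,2Gi,0)$ the *root* and the further site its *twin*.
- The region of $u$ consists of the sites $(2Gu,y,2G)$ for $0\le y\le2GM$ and, for every $i$ with $u\in S_i$, the sites $(2Gu,2Gi,z)$ for $G\le z<2G$.

Each site holds $k$ records, except that the sites $(2Gu,0,2G)$ hold $k-1$. The regions of $S_i$ and of an element $u\in S_i$ are at distance $G$. Any other two regions are at distance at least $2G$.

We claim that (i) $OPT\le(\alpha+3\eta)NG^2$ in the YES case, and (ii) $OPT\ge(1-\eta)(\alpha^2-2\eta)NG^2$ in the NO case.

**i)** Start with one group per site. For each $S_i$ in the exact cover, merge the groups of the root and its twin. Measured from their midpoint, this costs $k/(2T^2)=f$.

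For each $u\in S_i$, follow the route

$$(0,2Gi,0)\to(2Gu,2Gi,0)\to(2Gu,2Gi,G)\to(2Gu,2Gi,2G)\to(2Gu,0,2G).$$

Its second leg is a single step of length $G$. The other legs consist of at most $2GN+G+2GM\le\eta G^2$ unit steps between sites. For each step, pass one record located at its starting site to the group at its ending site.

No site gives away more than $r$ records. Each merged group keeps $2k-r\ge k$ records, and all other groups end with exactly $k$. The cost is at most

$$mf+(1+\eta)NG^2\le(\alpha+3\eta)NG^2.$$

**ii)** Let $P$ be a $k$-partition. Since $\alpha^2<3$, we may assume $SSE(P)\le3NG^2$.

Regard a root and its twin as one *station*, and every other site as a station by itself. Records in different stations are at distance at least 1. Define the *home* of a group to be a station supplying the largest number of its records, and call its other records *strays*.

If a group has $s$ strays, each of its records is in a different station from at least $s$ others. By Proposition 1 its $SSE$ is at least $s/2$. Thus $P$ has at most $Z$ strays in all.

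It follows that, for a station holding $c$ records, the groups with that home have total size between $c-Z$ and $c+Z$. Hence a station consisting of one site is the home of exactly one group, and a root station is the home of one or two. Call $S_i$ *open* if its root station is the home of only one group. Let $\mathcal F$ be the family of open sets.

We keep two disjoint kinds of pairs in Proposition 1. First, the group at the root station of an open set contains at least $k-Z$ records from each of the root and the twin. The pairs between them contribute at least

$$\frac{(k-Z)^2}{(2k+Z)T^2}\ge(1-\eta)f.$$

Second, in any group the home supplies a fraction at least $1-\eta$ of the records. So the pairs joining a given stray to these records contribute at least $1-\eta$ times its squared distance to the home.

Form a directed multigraph on the regions. For each stray whose region differs from the region of its group's home, draw an arc from the former to the latter. Give this arc a weight equal to the squared distance between the two regions. If $\Omega$ is the total weight, then

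$$SSE(P)\ge(1-\eta)(f|\mathcal F|+\Omega). \tag{8}$$

At any region, in-degree minus out-degree equals the total size of the groups with homes there minus the number of records located there. This difference is at least 1 for an element, and at least 0 for a set that is not open. By flow decomposition, there are $N$ arc-disjoint directed paths, one ending at each element and all starting at open sets.

Each path has weight at least $G^2$. Suppose its last element is not covered by $\mathcal F$. Then either the path has an arc of weight at least $4G^2$, or it alternates between sets and incident elements and has at least three arcs. In both cases its weight is at least $3G^2$.

With $\gamma=|\mathcal F|/m$, the NO condition and (8) give

$$SSE(P)\ge(1-\eta)NG^2\big((\alpha-1)\gamma+1+2e^{-\gamma}-2\eta\big).$$

The convex function $(\alpha-1)\gamma+1+2e^{-\gamma}$ has derivative zero at $\gamma=\alpha$, where its value is $\alpha^2$. This proves (ii).

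The ratio of the two bounds tends to $\alpha$ as $\eta\to0$. This proves (b) for $d=3$, and appending zero coordinates gives every larger $d$.

### 3.3 Every group size from three on

Fix $k\ge3$, and apply Proposition 3 with $\eta=1/10$ and $r=kg$ a multiple of $k$. A family of pairwise disjoint sets has at most $m$ members. In the NO case it therefore leaves at least $|U|/4$ elements uncovered.

**Construction.** Define a bipartite graph $\Gamma$ with left vertices $a_{t,i}$ and right vertices $b_{t,j}$, where $t\in\mathbf Z/g\mathbf Z$, $1\le i\le k$ and $1\le j\le k-1$. Join $a_{t,i}$ to $b_{t,j}$ whenever $(i,j)\ne(1,1)$, and join $a_{t,1}$ to $b_{t+1,1}$. This graph is simple, and it is connected because $k\ge3$. Its $r$ left vertices have degree $k-1$, and its right vertices have degree $k$.

Take a copy $\Gamma_S$ for each $S\in\mathcal S$, and match its left vertices bijectively with the elements of $S$. The *items* are the elements of $U$ and the edges of all the copies. Their number is

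$$n=|U|+|\mathcal S|r(k-1)\le Dk|U|.$$

Each vertex defines a *block* of $k$ items: its incident edges and, for a left vertex, its element. Two items share at most one block, and each item is in at most $D$ blocks.

Any $k$ items that pairwise share blocks form a block. To see this, note that at most one of them is an element, so at least two are edges. Pairwise intersecting edges of a bipartite graph have a common vertex, which is unique. If an element is present, its left vertex in that copy lies on all these edges, and so it is the common vertex.

Represent each item by its 0/1 incidence vector with the blocks, and add private coordinates so that it has exactly $D$ ones. Two records then have squared distance $2D-2$ if they share a block, and $2D$ otherwise. If $\nu(C)$ pairs in a group $C$ share no block, Proposition 1 gives

$$\frac{SSE(C)}{|C|}=(D-1)\Big(1-\frac1{|C|}\Big)+\frac{2\nu(C)}{|C|^2}. \tag{9}$$

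For a block this equals $\beta:=(D-1)(1-1/k)$. For any other group of size at least $k$, it is at least $\beta+1/(k(k+1))$.

**i)** In the YES case, use the left blocks of $\Gamma_S$ for each $S$ in the exact cover, and the right blocks of all other copies. This is a $k$-partition of cost $\beta n$.

**ii)** In the NO case, consider any $k$-partition $P$. Call an item *bad* if its group is not a block, and call a copy *clean* if it has no bad edge. In a clean copy, exactly one endpoint of each edge has its block in $P$. By connectedness, $P$ uses either exactly the left blocks or exactly the right blocks of that copy.

The sets whose copies are clean and use their left blocks are pairwise disjoint, so they miss at least $|U|/4$ elements. Each missed element is bad or belongs to a set whose copy is not clean. There are therefore at least $|U|/(4r)\ge n/(4rDk)$ bad items. By (9),

$$SSE(P)\ge\beta n+\frac{n}{4rDk^2(k+1)}.$$

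The ratio between the two cases exceeds 1 and depends only on $k$. The dimension is at most $Dn$, so Proposition 4 with $s=D$ gives $(1+\varepsilon_k)$-hardness in dimension $O(\log n)$ for some $\varepsilon_k>0$. By (a), we can take $\varepsilon_k=1/4$ for all but finitely many $k$. Setting $\varepsilon_0=\min_{k\ge3}\varepsilon_k$ proves (c).

### 3.4 Distinct records

Add $j\delta$ to the first coordinate of the $j$-th record, where $\delta>0$ is rational and $n\delta$ is smaller than every nonzero difference between first coordinates. The records become pairwise distinct.

For a fixed partition $P$, the quantity $\sqrt{SSE(P)}$ is the norm of an orthogonal projection of the data vector in $\mathbf R^{nd}$. It therefore changes by at most $\delta n^{3/2}$. All our thresholds are at least 1, so a $\delta$ of polynomial bit length changes each gap by an arbitrarily small amount. This loss is absorbed in the choice of $\varepsilon$ and $\varepsilon_0$. QED

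**Remark.** The condition $k\ge3$ in (c) cannot be relaxed unless P=NP. Anshelevich and Karagiozova [3] find a minimum-cost partition into pairs and triples in polynomial time when all pairs are allowed and the nonnegative costs satisfy $c(xy)+c(yz)+c(xz)\le2c(xyz)$. For $k=2$, some optimal partition uses only pairs and triples [7]. If $Q$ is the sum of the three squared distances in a triple, the required inequality for $SSE$ reads $Q/2\le2Q/3$. Matching methods are used in the same spirit for other objectives in [1].

## 4 Conclusions

Unless P=NP, no polynomial-time microaggregation method can guarantee, on all inputs, an information loss within a fixed factor below $3/2$ of the optimum. This already holds for a large fixed $k$ and logarithmically many attributes. With three attributes and unrestricted $k$, the factor $1.463$ is out of reach. For the small values $k=3,4,\dots$ used in practice, there is no polynomial-time approximation scheme in logarithmic dimension.

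The theorem gives no inapproximability result in the plane, or when $k$ and $d$ are both fixed. We also do not know whether $3/2$ is the exact threshold for the general problem.
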